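# Analytic Cut in Epistemic Logics with Distributed and Comparative Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Murai, Liu and Sano proved the analytic cut property for distributed knowledge over K45, KD45 and S5, and asked whether their results survive the addition of comparative knowledge. We answer this question for all fifteen logics of the modal cube, for a fixed finite set of agents and a language with the global modality. For eight logics, including S5, we give complete sequent calculi with the analytic cut property. For K5, KD5, K45 and KD45, we give complete calculi in which linearly many extended subformulas suffice. With at least four agents, ordinary subformulas do not suffice for these four logics in any calculus whose rules have bounded height and boundedly many premises. For K4, KD4 and S4 with at least six agents, validity is not elementary. This excludes every elementary-time computable extension of the subformula property for calculi with polynomial-time checkable rules. The theorem of Murai, Liu and Sano is recovered as the comparison-free case of three of our calculi. Finally, with at least four agents, Craig interpolation with conditions on variables and agents holds exactly for K, KD, KT, KB5 and S5.

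## 1 Introduction

The distributed knowledge of a group $G$ is what follows from the pooled information of its members. In a Kripke model, $D_G\varphi$ is true at $x$ when $\varphi$ holds throughout $R_G(x)=\bigcap_{a\in G}R_a(x)$. *Comparative knowledge* relates the information of two groups: $G\preceq H$ is true at $x$ when $R_G(x)\subseteq R_H(x)$, so that $G$ knows at least as much as $H$. Comparisons of individuals were studied in [6]. Baltag and Smets [3] extended them to groups and proved completeness and decidability over S5. In [4] they also consider KT and S4, and note that only their S5 system is known to be complete.

Several familiar modal sequent calculi do not admit cut elimination. Takano [12, 14] showed that it is often enough to keep the *analytic* cuts, whose cut formula occurs as a subformula of the conclusion. For K5 and KD5 he used a slightly extended notion of subformula [13]. Either restriction makes proof search finite.

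Murai, Liu and Sano [9] established the analytic cut property for distributed knowledge over K45, KD45 and S5, with and without the global modality. They deduced Craig interpolation with conditions on both variables and agents, and asked whether these results extend to comparative knowledge. Recent work on uniform interpolation [11, 15] also concerns languages without comparisons. The closest treatment of comparisons is the logic of functional dependence of Baltag and van Benthem [2], which corresponds to the S5 case. It has a sequent calculus with restricted cuts and an interpolation theorem, and our results for S5 should be regarded as variants of these.

This paper extends the analytic cut theorem of [9] to comparative knowledge and determines how far it extends over the modal cube. The cube splits into three classes.

| Class | Logics | Positive result | Limitation |
|---|---|---|---|
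| $\mathcal C_1$ | K, KD, KT, KB, KDB, KTB, KB5, S5 | analytic cuts suffice | |
| $\mathcal C_2$ | K5, KD5, K45, KD45 | linearly many extended subformulas suffice | no shallow calculus has the subformula property (at least 4 agents) |
| $\mathcal C_3$ | K4, KD4, S4 | | validity is not elementary (at least 6 agents) |

Here *shallow* means that the rules are patterns of bounded height with boundedly many premises (Definition 3). The calculi of [9] and all calculi below are shallow. Thus comparisons separate the three logics treated in [9]: analytic cut and interpolation survive for S5, while K45 and KD45 require extended subformulas and lose interpolation with the agent condition.

The completeness proof follows Takano's semantic strategy, but builds models in which group relations are actual intersections. For $\mathcal C_2$, comparisons force relations between different successors of a state. We compute these relations by a closure procedure modelled on the chase for functional dependencies [1]. For $\mathcal C_3$, comparisons can simulate two unreliable stacks. We then use nested counters in the manner of Stockmeyer [10] and of the lower bound for faulty channel machines in [5].

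Section 2 fixes the semantics, and Section 3 defines the calculi. Section 4 proves the positive results, and Section 5 proves the limitations. Section 6 treats interpolation, and Section 7 lists remaining questions.

## 2 Preliminaries

Fix a finite non-empty set $\mathsf{Ag}$ of agents. All complexity bounds refer to this fixed set. A *group* is a non-empty subset of $\mathsf{Ag}$. The letters $G,H,J,K$ denote groups unless stated otherwise, and we write $a$ for $\{a\}$ and $ac$ for $\{a,c\}$. Formulas are given by
$$\varphi::=p\mid\bot\mid G\preceq H\mid\neg\varphi\mid\varphi\to\varphi\mid D_G\varphi\mid\mathsf A\varphi .$$
The other Boolean connectives are abbreviations. A *comparison* $G\preceq H$ has no proper subformulas. The *height* of a formula is the height of its syntax tree. Formulas $D_G\varphi$ and $G\preceq H$ are called *atoms* with *index* $G$.

A model is a tuple $(W,(R_a)_{a\in\mathsf{Ag}},V)$, and $R_G=\bigcap_{a\in G}R_a$. The modal truth clauses are:

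- $x\models D_G\varphi$ iff $y\models\varphi$ for all $y\in R_G(x)$;
- $x\models G\preceq H$ iff $R_G(x)\subseteq R_H(x)$;
- $x\models\mathsf A\varphi$ iff $y\models\varphi$ for all $y\in W$.

Let $\Lambda$ belong to one of the classes $\mathcal C_1,\mathcal C_2,\mathcal C_3$ above. In a *$\Lambda$-model*, every $R_a$ satisfies the frame conditions of $\Lambda$. As usual, D, T, B, 4 and 5 stand for seriality, reflexivity, symmetry, transitivity and Euclideanness. We call $\Lambda$ transitive, Euclidean, and so on, if all its frames are. In particular, KB5 is transitive.

A *sequent* $\Gamma\Rightarrow\Delta$ is a pair of finite sets of formulas. A state *refutes* it if the state makes all of $\Gamma$ true and all of $\Delta$ false. A sequent is *$\Lambda$-valid* if no state of a $\Lambda$-model refutes it. We write $\mathsf{Sub}(Z)$ for the set of subformulas of a sequent $Z$.

Call $x$ *$a$-reflexive* if $xR_ax$. Suppose that $R_a$ is Euclidean. Then every $R_a$-successor is $a$-reflexive, and $R_a$ is an equivalence relation on the $a$-reflexive states. Its classes are the *$a$-clusters*. A non-empty set $R_a(x)$ lies in one $a$-cluster. It is the whole cluster if $x$ is $a$-reflexive or $R_a$ is transitive.

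**Lemma 1.** *In a Euclidean model, let $xR_Ky$ and let $\theta$ be an atom with index $K$.*

1. *If $xR_Kx$, then $x\models\theta$ iff $y\models\theta$.*
2. *If the model is transitive, then $x\models\theta$ implies $y\models\theta$. The converse holds if $\theta$ is not a comparison.*

*Proof.* In both cases $R_K(x)=R_K(y)$, which settles the formulas $D_K\psi$. If $x\models K\preceq J$, then $xR_Jy$. By Euclideanness, $R_K(y)=R_K(x)\subseteq R_J(x)\subseteq R_J(y)$. In case 1 the roles of $x$ and $y$ can be exchanged. ∎

The next example shows the difficulty in $\mathcal C_2$.

**Example 2.** For distinct agents $a,b,c,h$, let
$$\Phi=\{D_a(a\preceq h),\ D_b(b\preceq h),\ D_c(c\preceq h),\ \neg D_{ac}\bot,\ \neg D_{bc}\bot\}.$$
Suppose that $\Phi$ holds at $x$ in a Euclidean model. Each of $R_a(x),R_b(x),R_c(x)$ lies in an $h$-cluster, and the last set meets the other two. Hence $R_a(x)\cup R_b(x)$ lies in a single $h$-cluster. This cluster can be disjoint from $R_h(x)$, as in the following KD45-frame $F$ on $\{x,u,v\}$, where $\Phi$ holds at $x$:
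$$R_a(x)=\{u\},\quad R_b(x)=\{v\},\quad R_c(x)=\{u,v\},\quad R_h(x)=\{x\},$$
$$R_a(w)=R_b(w)=\{w\},\quad R_c(w)=R_h(w)=\{u,v\}\qquad(w\in\{u,v\}).$$
Here and in later examples, unspecified relations are the identity.

## 3 Sequent Calculi for Comparative Knowledge

A *calculus* is a set of inferences, each with finitely many premises. Initial sequents count as inferences without premises. An inference is *$\Lambda$-admissible* if every substitution instance of it with $\Lambda$-valid premises has a $\Lambda$-valid conclusion.

**Definition 3.** A calculus *for* $\Lambda$ is one that derives exactly the $\Lambda$-valid sequents. It is *shallow* if, for some $d$, each inference has at most $d$ premises and is a substitution instance of a $\Lambda$-admissible inference whose formulas have height at most $d$.

Let $\Omega$ assign a finite set of formulas to each sequent. A calculus is *$\Omega$-bounded* if every derivable $Z$ has a derivation containing only formulas from $\Omega(Z)$. It has the *subformula property* if it is $\mathsf{Sub}$-bounded. It has the *analytic cut property* if every derivable sequent has a derivation all of whose cuts are analytic.

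Call $S\subseteq\mathsf{Ag}$ *$\Gamma$-closed* if $(K\preceq J)\in\Gamma$ and $K\subseteq S$ imply $J\subseteq S$. Let $\mathrm{cl}_\Gamma(S)$ be the least $\Gamma$-closed superset of $S$. If $\Gamma$ holds at $x$, then $\{a\mid xR_ay\}$ is $\Gamma$-closed for every $y$.

A *demand* of $\Gamma\Rightarrow\Delta$ is an atom in $\Delta$. For KD, KDB, KD5 and KD45, each agent $a$ also counts as a demand, with index $\{a\}$. A *label* for a demand $\delta$ with index $G$ is a $\Gamma$-closed set $S\supseteq G$, subject to $H\not\subseteq S$ when $\delta$ is $G\preceq H$. If there is any label, the least one is $\mathrm{cl}_\Gamma(G)$.

An *$S$-successor* of $\Gamma\Rightarrow\Delta$ for $\delta$ is a sequent $\Pi\Rightarrow\Sigma$ in which every formula is permitted by one of the following clauses. In these clauses $K\subseteq S$.

- **(T0)** $\Sigma$ may contain $\chi$ if $\delta=D_G\chi$.
- **(T1)** $\Pi$ may contain $\mathsf A\psi\in\Gamma$, and $\Sigma$ may contain $\mathsf A\psi\in\Delta$.
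- **(T2)** $\Pi$ may contain $\psi$ if $D_K\psi\in\Gamma$.
- **(T3)** For KB, KDB and KTB: $\Sigma$ may contain $D_K\psi$ if $\psi\in\Delta$, and $K\preceq J$ if $J\not\subseteq S$. The formula must belong to $\mathsf{Sub}(\Gamma\Rightarrow\Delta)$.
- **(T4)** For K45, KD45, KB5 and S5: $\Pi$ may contain atoms of $\Gamma$ with index $K$, and $\Sigma$ may contain atoms of $\Delta$ with index $K$. For K45 and KD45, the second permission excludes comparisons.

**Definition 4.** Let $\Lambda\in\mathcal C_1\cup\mathcal C_2$. The *basic rules* for $\Lambda$ are those of the classical propositional calculus $\mathbf{LK}_0$ (initial sequents, weakening, the rules for $\neg$ and $\to$, and cut), together with
$$\frac{\psi,\Gamma\Rightarrow\Delta}{\mathsf A\psi,\Gamma\Rightarrow\Delta}\,(\mathsf A{\Rightarrow})\qquad
\frac{\mathsf A\Gamma\Rightarrow\mathsf A\Delta,\psi}{\mathsf A\Gamma\Rightarrow\mathsf A\Delta,\mathsf A\psi}\,({\Rightarrow}\mathsf A)$$
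$$\frac{\psi,\Gamma\Rightarrow\Delta}{D_K\psi,\Gamma\Rightarrow\Delta}\,(D{\Rightarrow})\qquad
\frac{(\Pi_S\Rightarrow\Sigma_S)_S}{\Gamma\Rightarrow\Delta}\,(D).$$
The rule $(D{\Rightarrow})$ requires $K\subseteq\mathrm{ref}(\Gamma\Rightarrow\Delta)$. This set is $\mathsf{Ag}$ for KT, KTB and S5. For KB5 it is $\mathrm{cl}_\Gamma(U)$, where $U$ is the union of the indices of the atoms in $\Delta$. For the other logics it is empty.

In $(D)$, a demand $\delta$ of the conclusion is fixed, and $\Pi_S\Rightarrow\Sigma_S$ is an $S$-successor for $\delta$. For KB, KDB and KTB there is one premise for each label $S$. For the other logics there is a premise only for the least label. If $\delta$ has no label, there are no premises.

For $\mathcal C_2$ we must also capture the reasoning of Example 2.

**Definition 5.** A group $G$ is *live* in $\Gamma\Rightarrow\Delta$ if $D_G\bot\in\Delta$. The *links* of the sequent are the least symmetric and transitive relations $(\approx_a)_{a\in\mathsf{Ag}}$ on its live groups satisfying the following conditions, where $\approx_K$ is $\bigcap_{a\in K}\approx_a$:

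- **(L1)** if $a\in\mathrm{cl}_\Gamma(G)\cap\mathrm{cl}_\Gamma(G')$, then $G\approx_aG'$;
- **(L2)** if $G\approx_KG'$ and $D_G(K\preceq J)\in\Gamma$, then $G\approx_JG'$.

The links depend only on the *guard* of the sequent. This is the subsequent consisting of the formulas $K\preceq J$ and $D_G(K\preceq J)$ on the left and $D_G\bot$ on the right. There are finitely many guards. Let $\tau_a$ be the conjunction of all formulas
$$\bigwedge\Gamma\to\Big(\bigvee\Delta\vee(G\preceq a)\Big)$$
such that $\Gamma\Rightarrow\Delta$ is a guard in which $G\approx_a\{a\}$. Thus $\tau_a$ is a fixed formula without variables.

**Definition 6.** For $\Lambda\in\mathcal C_1$, the calculus $\mathsf G(\Lambda_\preceq)$ consists of the basic rules. For $\Lambda\in\mathcal C_2$ we make three additions.

- **(Link)** $\Gamma\Rightarrow\Delta,D_G\theta,D_{G'}\neg\theta$ is initial if $\theta$ is an atom with index $K$ and $G\approx_KG'$ in $\Gamma\Rightarrow\Delta$.
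- **($\tau$)** For K45 and KD45, each $\Rightarrow\tau_a$ is initial.
- **(T5)** In a successor of $\Gamma\Rightarrow\Delta$ for a demand with index $G$, the antecedent may also contain:
  - $\psi$, if $D_GD_K\psi\in\Gamma$ and $G\approx_KG$;
  - $D_K\lambda$, if $D_G\lambda\in\Gamma$, $G\approx_KG$, and $\lambda$ is an atom with index $K$ or the negation of one;
  - $\tau_a$, if $G\approx_aG$.

In (T5), the group $K$ need not be contained in the label.

**Proposition 7.** *If no state of a $\Lambda$-model refutes a premise of an inference of $\mathsf G(\Lambda_\preceq)$, then no state of that model refutes its conclusion.*

*Proof.* The rules of $\mathbf{LK}_0$ and the rules for $\mathsf A$ are standard. Let $x$ refute $\Gamma\Rightarrow\Delta$.

For $(D{\Rightarrow})$ it suffices that $x$ is $a$-reflexive for every $a\in\mathrm{ref}(\Gamma\Rightarrow\Delta)$. Only KB5 needs an argument. A false atom with index $G$ gives $x$ an $R_G$-successor, and hence $xR_Gx$. Moreover, $\{a\mid xR_ax\}$ is $\Gamma$-closed.

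Next, in a Euclidean model,
$$G\approx_aG'\quad\text{implies that}\quad R_G(x)\cup R_{G'}(x)\text{ lies in one }a\text{-cluster}.\tag{1}$$
Indeed, the condition on the right is symmetric and transitive on live groups, since their successor sets are non-empty. It satisfies (L1), because both sets are then contained in $R_a(x)$. For (L2), choose $y\in R_G(x)$. The union is contained in $R_K(y)$, and hence in $R_J(y)$. This proves (1).

By (1) and Lemma 1, (Link) is valid. Suppose that $G\approx_a\{a\}$, and that $x$ is $a$-reflexive or $R_a$ is transitive. Then $R_a(x)$ is a whole cluster, which contains $R_G(x)$ by (1). Hence $\tau_a$ holds at all $a$-reflexive states of Euclidean models, and at all states of transitive Euclidean models.

For $(D)$, choose $y\in R_G(x)$ witnessing the demand. Thus $y\not\models\chi$ if $\delta=D_G\chi$, and $y\notin R_H(x)$ if $\delta$ is $G\preceq H$. If $\delta$ is an agent, use seriality. Then $S=\{a\mid xR_ay\}$ is a label. We claim that $y$ refutes every $S$-successor.

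This is immediate for (T0)–(T2). For (T3), symmetry gives $yR_ax$ exactly for $a\in S$. Clause (T4) follows from Lemma 1. For (T5), the state $y$ is $a$-reflexive whenever $G\approx_aG$, by (1), so Lemma 1 and the observation about $\tau_a$ apply. Finally, in the absence of (T3), a successor for the least label is also an $S$-successor. So $y$ refutes a premise. ∎

Each inference has at most $2^{|\mathsf{Ag}|}$ premises and can be recognized in polynomial time. Apart from the subformula proviso of (T3), which the proof did not use, the rules inspect formulas only to a bounded depth. Replacing the uninspected parts by variables therefore gives an admissible inference of bounded height. Once completeness is proved, it follows that the calculi are shallow.

## 4 Analytic Cut Property

**Definition 8.** The set $\mathsf{Sub}^+(Z)$ consists of

- the members of $\mathsf{Sub}(Z)$;
- the formulas $\neg\theta$, $D_G\theta$ and $D_G\neg\theta$, for all atoms $\theta\in\mathsf{Sub}(Z)$ and groups $G$;
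- the subformulas of the finitely many formulas $\tau_a$ and $D_G\bot$.

This set is closed under subformulas, and its cardinality is linear in the size of $Z$. The second item is a group version of Takano's extension [13].

Fix $\Lambda\in\mathcal C_1\cup\mathcal C_2$ and a sequent $Z$, and put $\Xi=\mathsf{Sub}(Z)$. We distinguish two cases.

- In the *basic case*, either $\Lambda\in\mathcal C_1$, or $\Lambda$ is K45 or KD45 and $Z$ contains no comparison. We put $\Omega=\Xi$ and use only the basic rules.
- In the remaining, *extended case*, we put $\Omega=\mathsf{Sub}^+(Z)$ and use all rules.

A sequent is *$\Omega$-derivable* if it has a derivation by these rules containing only formulas from $\Omega$. We assume that $Z$ is not $\Omega$-derivable and construct a countermodel.

A *type* is a set $t\subseteq\Omega$ such that the sequent $\hat t=(t\Rightarrow\Omega\setminus t)$ is not $\Omega$-derivable. If a sequent $\Pi\Rightarrow\Sigma$ over $\Omega$ is not $\Omega$-derivable, then it *extends* to a type $t$, meaning that $\Pi\subseteq t$ and $\Sigma\cap t=\emptyset$. To see this, add the members of $\Omega$ one at a time. By cut, each can be added on one side while preserving underivability.

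By the propositional rules, no type contains $\bot$, and membership in a type obeys the truth tables for the formulas of $\Omega$.

**Definition 9.** Extend $Z$ to a type $t_0$. We build a forest whose nodes $x$ carry types $t_x$. There is one root for each type containing the same $\mathsf A$-formulas as $t_0$.

Let $x$ be a node and $\delta$ a demand of $\hat t_x$. Since $\hat t_x$ cannot be derived by $(D)$, there is a label $S$ whose largest $S$-successor over $\Omega$ is not $\Omega$-derivable. Unless $\Lambda$ is KB, KDB or KTB, we can and do take the least label. Extend this successor to a type $t_v$ and add a child $v$ of $x$. Put $\ell(x,v)=\ell(v,x)=S$, and let $G_v$ be the index of $\delta$.

By (T1), all types in the forest contain the same $\mathsf A$-formulas. We seek relations $R_a$ on its nodes with the following properties.

- **(M1)** Each $R_a$ satisfies the frame conditions of $\Lambda$.
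- **(M2)** If $v$ is a child of $x$, then $xR_av$ iff $a\in\ell(x,v)$.
- **(M3)** Let $uR_Kv$. If $D_K\psi\in t_u\cap\Xi$, then $\psi\in t_v$. If $(K\preceq J)\in t_u\cap\Xi$, then $uR_Jv$.

**Lemma 10.** *Such relations exist if $\Lambda$ is K, KD, KT, KB, KDB or KTB.*

*Proof.* Put $xR_av$ for each child $v$ of $x$ with $a\in\ell(x,v)$. Add the converse pairs if $\Lambda$ is symmetric, and all loops if it is reflexive. The agent demands ensure seriality where it is needed. So (M1) and (M2) hold.

From a parent to a child, (M3) follows from (T2) and the closedness of labels. From a child to its parent, it follows from (T3) by contraposition. Along a loop, it follows from $(D{\Rightarrow})$ and the fact that the loop belongs to every $R_a$. ∎

Now let $\Lambda$ be Euclidean. We define labels between siblings, and for each node $u$ a set $\rho_u$ of agents for which $u$ will be reflexive. Let $v,v'$ be children of $x$.

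- In the basic case, put $\ell(v,v')=\ell(x,v)\cap\ell(x,v')$. For KB5 and S5, put $\rho_u=\mathrm{ref}(\hat t_u)$ at every node. For K45 and KD45, put $\rho_v=\ell(x,v)$, and $\rho_u=\emptyset$ at roots.
- In the extended case, use the links of $\hat t_x$. Put $\ell(v,v')=\{a\mid G_v\approx_aG_{v'}\}$ and $\rho_v=\{a\mid G_v\approx_aG_v\}$. Again $\rho_u=\emptyset$ at roots.

In the extended case $G_v$ is live in $\hat t_x$, since otherwise (T2) would give $\bot\in t_v$.

Let $\sigma_u=\mathsf{Ag}$ if $\Lambda$ is transitive, and $\sigma_u=\rho_u$ otherwise. A *family* consists of a node and its children.

**Lemma 11.** *The following hold, where the nodes named in (F1)–(F4) are distinct members of one family.*

- **(F1)** *$\ell(u,v)\subseteq\rho_v$ unless $v$ is the parent of $u$. For KB5 and S5 there is no exception.*
- **(F2)** *$\ell(u,v)\cap\ell(v,w)\cap\sigma_u\cap\sigma_w\subseteq\ell(u,w)$.*
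- **(F3)** *If $\theta\in t_u\cap\Xi$ is an atom with index $K\subseteq\ell(u,v)\cap\sigma_u\cap\rho_v$, then $\theta\in t_v$.*
- **(F4)** *$\ell(u,v)$ is $(t_u\cap\Xi)$-closed unless $v$ is the parent of $u$.*
- **(F5)** *For every node $u$, the set $\rho_u$ is $(t_u\cap\Xi)$-closed. If $D_K\psi\in t_u\cap\Xi$ and $K\subseteq\rho_u$, then $\psi\in t_u$.*

*Proof.* *Basic case.* By (T4), a parent $x$ and its child $v$ agree on all atoms whose index is contained in $\ell(x,v)$. This gives (F3). It also gives (F4), since labels and their intersections are $t_x$-closed. Item (F2) is immediate from the definition.

For KB5 and S5, item (F5) follows from the definition of $\mathrm{ref}$ and the rule $(D{\Rightarrow})$. For K45 and KD45 there are no comparisons, and (F5) follows from agreement with the parent and (T2).

Item (F1) is immediate except for KB5. There the demand that created $v$ is absent from both $t_x$ and $t_v$, so $G_v\subseteq\rho_x\cap\rho_v$. The comparisons used to compute $\ell(x,v)=\mathrm{cl}_{t_x}(G_v)$ belong to both types. Hence $\ell(x,v)\subseteq\rho_x\cap\rho_v$.

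*Extended case.* Let $v,v'$ be children of $x$, possibly equal. Let $\theta\in\Xi$ be an atom with index $K$, and suppose $G_v\approx_KG_{v'}$. By (Link), $t_x$ contains $D_{G_v}\theta$ or $D_{G_{v'}}\neg\theta$. Using (T2), we obtain
$$\theta\in t_{v'}\ \text{ implies }\ \theta\in t_v.\tag{2}$$
Taking $v'=v$ in the same disjunction, and then using (T5), we obtain for $\lambda\in\{\theta,\neg\theta\}$:
$$K\subseteq\rho_v\text{ and }\lambda\in t_v\ \text{ imply }\ D_{G_v}\lambda\in t_x\text{ and }D_K\lambda\in t_v.\tag{3}$$
A node with non-empty $\rho$ is not a root, so (3) is available at every such node.

(F1) follows from (L1), symmetry and transitivity.

(F2) follows from transitivity of $\approx_a$ for three siblings, and from (L1) when $v$ is the parent. By symmetry, it remains to treat the case where $u$ is the parent. Let $a\in\ell(u,v)\cap\ell(v,w)\cap\sigma_u$. Then $\tau_a\in t_u$, by ($\tau$) or (T5). The group $\{a\}$ is live in $\hat t_u$, since $D_a\bot\in t_u$ would give $\bot\in t_v$. Thus $G_w\approx_aG_v\approx_a\{a\}$. The conjunct of $\tau_a$ for $G_w$ and the guard of $\hat t_u$ now gives $(G_w\preceq a)\in t_u$. Hence $a\in\ell(u,w)$.

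(F3) for siblings follows from (2). If $u$ is the parent, use (T4) when $\Lambda$ is transitive. Otherwise $K\subseteq\rho_u$, so (3) gives $D_K\theta\in t_u$, and (T2) applies. If $v$ is the parent and $\theta\notin t_v$, then (3) gives $D_K\neg\theta\in t_v$. Then $\neg\theta\in t_u$, a contradiction.

(F4) holds by construction if $u$ is the parent. For siblings it follows from (3) and (L2). The first part of (F5) follows in the same way, and the second follows from (3) and (T5). ∎

**Lemma 12.** *Relations satisfying (M1)–(M3) exist if $\Lambda$ is Euclidean.*

*Proof.* A *step* joins two distinct members of a family. A *route* is a walk in which no two consecutive steps belong to the same family. Two nodes of the same tree are joined by exactly one route: it ascends, takes at most one step between siblings, and descends. The route from a node to itself is empty. An *$a$-walk* is a walk all of whose step labels contain $a$.

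Put $uR_av$ iff

1. $v$ is a child of $u$ and $a\in\ell(u,v)$; or
2. $a\in\sigma_u\cap\rho_v$, and there is a route from $u$ to $v$ which is an $a$-walk.

Then (M2) holds. Let $W_a=\{u\mid a\in\rho_u\}$. We use two observations.

First, every inner node of a route which is an $a$-walk belongs to $W_a$. Indeed, one of its two steps joins it to its parent or a sibling, and (F1) applies. Second, an $a$-walk whose nodes $w$ all satisfy $a\in\sigma_w$ can be shortened to a route which is still an $a$-walk. For this, delete immediate returns and apply (F2) to consecutive steps in one family.

For (M1), these observations show that on $W_a$ the relation $R_a$ is connectedness by $a$-walks inside $W_a$. It is therefore an equivalence relation on $W_a$. Moreover, all $R_a$-successors belong to $W_a$.

Let $u\notin W_a$. By (F1), all $a$-steps from $u$ lead to children. If there are no such steps, $R_a(u)$ is empty. Otherwise these children lie in one equivalence class by (F1) and (F2), and this class contains $R_a(u)$. If $\Lambda$ is transitive, the second observation shows that $R_a(u)$ is the whole class.

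Thus $R_a$ is Euclidean, and transitive when required. For KB5, (F1) gives $R_a(u)=\emptyset$ outside $W_a$, so $R_a$ is symmetric. For S5, every node is in $W_a$. Seriality for KD5 and KD45 follows from the agent demands.

For (M3), let $uR_Kv$ and let $\theta\in t_u\cap\Xi$ have index $K$. If $K\not\subseteq\sigma_u$, then $v$ is a child of $u$, and the claim follows from (M2), (T2) and (F4).

Otherwise clause 2 holds for all $a\in K$, using (F1) if $v$ is a child of $u$. Every node $w$ after $u$ on the route satisfies $K\subseteq\rho_w$. By (F3), the atom $\theta$ belongs to all types on the route. If $\theta=D_K\psi$, then (F5) gives $\psi\in t_v$. If $\theta$ is $K\preceq J$, then (F5) gives $J\subseteq\sigma_u\cap\rho_v$. Applying (F4) at a suitable end of each step shows that every label on the route contains $J$. Hence $uR_Jv$. ∎

**Theorem 13.** *Let $\Lambda\in\mathcal C_1\cup\mathcal C_2$. Then $\mathsf G(\Lambda_\preceq)$ is a shallow calculus for $\Lambda$. Moreover, the following hold for every $\Lambda$-valid sequent $Z$.*

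1. *If $\Lambda\in\mathcal C_1$, then $Z$ has a derivation within $\mathsf{Sub}(Z)$ all of whose cuts are analytic.*
2. *If $\Lambda\in\mathcal C_2$, then $Z$ has a derivation within $\mathsf{Sub}^+(Z)$.*
3. *If $\Lambda$ is K45 or KD45 and $Z$ contains no comparison, then the conclusion of item 1 holds, using only basic rules.*

*Proof.* Suppose that $Z$ is not $\Omega$-derivable. Take the relations of Lemma 10 or 12, and make $p$ true at $u$ iff $p\in t_u$. We show by induction on $\varphi\in\Xi$ that $u\models\varphi$ iff $\varphi\in t_u$.

The Boolean cases are immediate. An atom in $t_u$ is true by (M3). An atom outside $t_u$ is a demand, and the corresponding child witnesses its falsity by (M2), (T0) and the definition of a label.

If $\mathsf A\psi\in t_u$, then every type in the forest contains $\mathsf A\psi$, and hence $\psi$ by $(\mathsf A{\Rightarrow})$. If $\mathsf A\psi\notin t_u$, keep only the $\mathsf A$-formulas of $\hat t_u$ and add $\psi$ on the right. By $({\Rightarrow}\mathsf A)$, this sequent is not $\Omega$-derivable. It extends to the type of a root, at which $\psi$ is false.

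The root with type $t_0$ therefore refutes $Z$. So every valid $Z$ is $\Omega$-derivable. With Proposition 7 and the remark after it, this proves everything except the analyticity of the cuts.

For that we use an observation of Kowalski and Ono [7], arguing by induction on $|\mathsf{Sub}(Z)|$ in the basic case. Take a derivation within $\mathsf{Sub}(Z)$. Replace the subderivation of each lowest sequent $Z'$ with $\mathsf{Sub}(Z')\subsetneq\mathsf{Sub}(Z)$ by one given by the induction hypothesis. The conclusion of every remaining cut has all of $\mathsf{Sub}(Z)$ as its subformulas, so the cut is analytic. ∎

**Corollary 14.** *For $\Lambda\in\mathcal C_1\cup\mathcal C_2$, validity is decidable in exponential time.*

*Proof.* There are $4^{|\Omega|}$ sequents over $\Omega$. Compute the derivable ones by closing under the inferences. ∎

Theorem 13 contains the analytic cut theorems of [9, Sections 4 and 6]. Without comparisons, the least label of a demand is its index. A basic instance of $(D)$ for K45, KD45 or S5 is then simulated by the corresponding modal rule of [9] and structural rules other than cut, together with $(D{\Rightarrow})$ for S5.

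## 5 Failure of the Subformula Property

### 5.1 K5, KD5, K45 and KD45

We first show that Theorem 13(2) cannot be sharpened to ordinary subformulas by choosing other shallow rules.

**Theorem 15.** *If $\Lambda\in\mathcal C_2$ and $|\mathsf{Ag}|\ge4$, then no shallow calculus for $\Lambda$ has the subformula property.*

*Proof.* Suppose there is one, with bound $d\ge1$. Let $\neg^j$ denote $j$ negations, and put
$$\theta_i=D_hp_i,\qquad\alpha=\bigwedge_{i=1}^{d+1}\neg^{2d}\theta_i,\qquad Z=(\Phi\Rightarrow D_a\alpha,\ D_b\neg\alpha),$$
with $\Phi$ as in Example 2. The truth value of $\alpha$ is constant on each $h$-cluster, so $Z$ is valid. Fix a derivation of $Z$ within $\mathsf{Sub}(Z)$.

Consider the frame $F$ of Example 2. Let $M_0$ make all variables true everywhere. For $1\le i\le d+1$, let $M_i$ differ from $M_0$ only in that $p_i$ is false at $u$. Define subsets of $\mathsf{Sub}(Z)$ as follows:

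- $f_i(u)$ consists of the formulas true at $u$ in $M_i$;
- $f_i(v)$ consists of the formulas true at $v$ in $M_0$;
- $f_i(x)$ consists of the formulas true at $x$ in $M_0$, except $D_a\alpha$.

The last two sets do not depend on $i$, and we also write them $f(v)$ and $f(x)$. Note that $\alpha\notin f_i(u)$ and $\alpha\in f(v)$. Inspection of $F$ shows that $f_i$, read as a truth assignment, obeys the truth clause of every formula of $\mathsf{Sub}(Z)$ at every state, except that of $\theta_i$ at $v$.

Say that a set refutes $\Gamma\Rightarrow\Delta$ if it includes $\Gamma$ and is disjoint from $\Delta$. Since $f(x)$ refutes $Z$, the derivation contains an inference $I$ such that $f(x)$ refutes its conclusion but none of its premises. The premises are valid, so neither $f(v)$ nor any $f_i(u)$ refutes them.

For each premise, select one formula witnessing that $f(v)$ does not refute it. At most $d$ formulas are selected. The $d+1$ sets $E_i=\{\neg^j\theta_i\mid j\le d\}$ are disjoint, so we can fix $i$ such that $E_i$ contains no selected formula.

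Write $I=\mu I_0$, where $\mu$ is a substitution and $I_0$ is admissible with formulas of height at most $d$. Define a model $N$ on $F$ by making $q$ true at $w$ iff $\mu q\in f_i(w)$. For each subformula $\beta$ of $I_0$, of height $k$, we claim that
$$N,w\models\beta\quad\text{iff}\quad\mu\beta\in f_i(w),$$
except possibly when $w=v$ and $\mu\beta=\neg^j\theta_i$ for some $j<k$.

This follows by induction on $\beta$. A discrepancy either comes from the clause for $\theta_i$ at $v$, or is inherited from an immediate subformula. For $j<2d$, the only member of $\mathsf{Sub}(Z)$ having $\neg^j\theta_i$ as an immediate subformula is $\neg^{j+1}\theta_i$. So an inherited discrepancy stays at $v$ and has the stated form.

By the choice of $i$, no state of $N$ refutes a premise of $I_0$, whereas $x$ refutes its conclusion. Let $\pi$ be the conjunction of $\bigwedge\Pi\to\bigvee\Sigma$ over the premises $\Pi\Rightarrow\Sigma$ of $I_0$, and put
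$$\mu'q=(\mathsf A\pi\wedge q)\vee(\neg\mathsf A\pi\wedge\mu q).$$
In a model where $\pi$ holds everywhere, $\mu'$ acts as the identity. In every other model it acts as $\mu$. Hence the premises of $\mu'I_0$ are valid, but its conclusion is refuted in the $\Lambda$-model $N$. This contradicts admissibility. ∎

### 5.2 K4, KD4 and S4

Assume $|\mathsf{Ag}|\ge6$. We use six agents as the letters of two disjoint alphabets $B_i=\{0_i,1_i,\#_i\}$, for $i=1,2$.

A *program* is a finite directed graph with an initial vertex, whose edges are labelled by instructions. It acts on two stacks, which are initially empty. An entry of stack $i$ is a letter of $B_i$ with a *colour* $k\in\mathbb N$. The instructions are:

- $\mathrm{push}(s,k)$, which puts $s$ with colour $k$ on its stack;
- $\mathrm{pop}(s)$, which removes the top entry of that stack if its letter is $s$, and otherwise does nothing;
- $\mathrm{test}_i(k)$, which changes nothing and can be executed only if stack $i$ has no entry of colour $k$;
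- $\mathrm{skip}$, which does nothing.

A *run* is an executable path from the initial vertex. A program is *proper* if no run pushes a letter onto an equal letter.

**Lemma 16.** *From a proper program $P$ one can compute in polynomial time a formula $\varphi_P$ with the following properties. If $\varphi_P$ is satisfiable in a K4-model, then $P$ has an infinite run. If $P$ has an infinite run, then $\varphi_P$ is satisfiable in an S4-model.*

*Proof.* Take a variable $p_e$ for each edge $e$. Let $G_e=\mathsf{Ag}\setminus\{s\}$ if $e$ is labelled $\mathrm{pop}(s)$, and $G_e=\mathsf{Ag}$ otherwise. If $e$ is labelled $\mathrm{push}(s,k)$ with $s\in B_i$, put
$$\xi_e=\bigwedge_{s'\in B_i}(s\preceq s')\ \wedge\ D_s\neg\bigvee\{p_{e'}\mid e'\text{ is labelled }\mathrm{test}_i(k)\}.$$
Otherwise put $\xi_e=\top$. Define
$$\varphi_P=\Big(\bigvee_{e\text{ initial}}p_e\Big)\wedge\mathsf A\bigwedge_e\Big(p_e\to\Big(\xi_e\wedge\neg D_{G_e}\neg\bigvee_{e'\text{ follows }e}p_{e'}\Big)\Big).$$

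Suppose that $\varphi_P$ holds at $w_0$ in a transitive model. Then there are a path $e_0,e_1,\dots$ from the initial vertex and states $w_n$ such that $w_n\models p_{e_n}$ and $w_nR_{G_{e_n}}w_{n+1}$. By *time $n$* we mean the moment before $e_n$ is executed. As long as the path is executable, we claim:

> If the entry pushed by $e_m$ has letter $s$ and is still present at time $n>m$, then $w_mR_sw_n$.

We use induction on $n-m$. The case $n=m+1$ is immediate. If $e_{n-1}$ is not $\mathrm{pop}(s)$, use the induction hypothesis and transitivity.

If $e_{n-1}$ is $\mathrm{pop}(s)$, then our entry was not on top at time $n-1$. The entry immediately above it has a letter $s'\ne s$, by properness, so it too is present at time $n$. It was pushed by some $e_l$ with $m<l<n$. The induction hypothesis gives $w_mR_sw_l$ and $w_lR_{s'}w_n$. Since $w_l\models s'\preceq s$, transitivity gives $w_mR_sw_n$.

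By the claim and the second conjunct of $\xi_{e_m}$, no test on the path is blocked. So the path is an infinite run.

Conversely, let $e_0,e_1,\dots$ be an infinite run. Take $\mathbb N$ as the set of states, with $p_e$ true at $n$ iff $e=e_n$. For $s\in B_i$ and $m\le n$, define a word $[s]_m^n$ as follows. Start from the one-letter stack $s$ and apply the pushes and pops on stack $i$ among $e_m,\dots,e_{n-1}$. Ignore colours, and omit a push whenever its letter is already on top. Put
$$mR_sn\quad\text{iff}\quad m\le n\text{ and }[s]_m^l\text{ is non-empty for all }m\le l\le n.$$
Interpret any further agents by $\le$.

The operations just used preserve the subsequence order on words. This is checked by distinguishing which words end in the relevant letter $r$. The only point to note is that a subsequence of $zr$ which does not end in $r$ is a subsequence of $z$.

Each $R_s$ is reflexive. If $mR_sn$, then $[s]_m^n$ begins with $s$, so $[s]_n^l$ is a subsequence of $[s]_m^l$ for all $l\ge n$. Hence $R_s$ is transitive. Also, $nR_s(n+1)$ unless $e_n$ is $\mathrm{pop}(s)$.

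It remains to check $\xi_{e_n}$ when $e_n$ is $\mathrm{push}(s,k)$ with $s\in B_i$. For $s'\in B_i$, the word $[s]_n^{n+1}=s$ is a subsequence of $[s']_n^{n+1}$. Hence $R_s(n)\subseteq R_{s'}(n)$. While the pushed entry is present, $[s]_n^l$ is the part of the actual stack from that entry upwards, by properness. This word becomes empty when the entry is removed. Thus $nR_sl$ implies that $l=n$ or the entry is present at time $l$. In either case $e_l$ is not $\mathrm{test}_i(k)$. So $\varphi_P$ holds at $0$. ∎

We now show that exact counting makes the stacks reliable. To *write* a bit $b$ with colour $k$ on stack $i$ is to execute $\mathrm{push}(\#_i,k)$ and then $\mathrm{push}(b_i,k)$. To *read* $b$ is to execute $\mathrm{pop}(b_i)$ and then $\mathrm{pop}(\#_i)$. Programs built from these operations, tests and skips are proper. Reading $b$ removes the top bit if that bit is $b$, and otherwise has no effect.

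Let $N_0=1$ and $N_{k+1}=2^{N_k}$. A *$k$-block* consists of $N_k$ consecutive bits of colour $k$. A *transducer* is a nondeterministic finite automaton each of whose transitions reads one bit and outputs one bit.

**Lemma 17.** *For each $k$, transducer $T$ and source stack $i$, one can construct in time polynomial in $|T|$ and $2^k$ a program fragment, called a $k$-pass, with one exit for each state of $T$ and the following behaviour.*

*Suppose it is entered with a $k$-block on top of stack $i$ and no other entry of colour at most $k$ on either stack. Then it has no infinite execution. The possible effects of executions reaching the exit $q$ are exactly these: the block is removed, and the output of a run of $T$ on it, top bit first and ending in $q$, is written as a $k$-block on the other stack. Nothing else changes.*

*There are also variants that discard the output, or that have no source block and let $T$ read $N_k$ zeros.*

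*Proof.* Let $j$ be the other stack. For $k=0$, choose a transition from the initial state, read its input from $i$, write its output on $j$ with colour $0$, and execute $\mathrm{test}_i(0)$.

A $(k+1)$-pass keeps the state of $T$ in its finite control and proceeds as follows.

1. Use a $k$-pass to write a $k$-block of zeros on $j$. This block is a binary counter.
2. Repeat the following until the counter overflows.
   - Choose a transition of $T$ from its current state and read its input bit from $i$.
   - Use a $k$-pass to move the counter to $i$.
   - Write the output bit of the transition on $j$, with colour $k+1$.
   - Use a $k$-pass to move the counter back to $j$ while incrementing it. Its exit indicates whether there was an overflow.
3. Use a $k$-pass to erase the counter, and execute $\mathrm{test}_i(k+1)$.

Two moves restore the orientation of the counter, so the incrementing pass can always treat the first bit it reads as least significant. Each inner pass meets its precondition, whether or not the reads of colour $k+1$ succeed. By induction, there is no infinite execution, and an execution reaching step 3 has performed exactly $2^{N_k}=N_{k+1}$ iterations.

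Each iteration removes at most one bit of the source block, so nothing below that block is touched. The final test succeeds exactly when every read removed a bit. This happens exactly when the chosen transitions match the source block.

For the variants, omit the writes or the reads of the highest colour. The inner passes use fixed transducers, and $O(|T|)$ copies of them suffice. So the size is $|T|\cdot2^{O(k)}$, and the construction takes the stated time. ∎

**Theorem 18.** *Let $\Lambda\in\mathcal C_3$ and $|\mathsf{Ag}|\ge6$. Then $\Lambda$-validity is not decidable in elementary time. Consequently, no calculus for $\Lambda$ with polynomial-time recognizable inferences is $\Omega$-bounded for a map $\Omega$ computable in elementary time.*

*Proof.* By the space hierarchy theorem, some non-elementary language $L$ is decided by a deterministic one-tape machine in space $N_n$ on inputs of length $n$. Modify the machine so that it halts on rejection and loops in place on acceptance.

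Encode a tape cell, including a possible head state, by $2^m$ bits, for a fixed $m$. Choose $k=n+O(1)$ with $N_k\ge2^mN_n$. A configuration, padded with blanks, is then a $k$-block. A transducer of size $O(n)$ generates the initial configuration. A fixed transducer maps a configuration to its successor by its accepting runs, and has no accepting run on a halting configuration.

Using Lemma 17, form a program that writes the initial configuration on stack 1 and then repeats two passes. The first moves the configuration to stack 2. The second moves it back while computing its successor, and continues only from accepting exits. This program has an infinite run iff the input belongs to $L$. By Lemma 16, we have reduced $L$ to $\Lambda$-satisfiability in time $2^{O(n)}$. This proves the first assertion.

A calculus as in the second assertion would decide validity in elementary time, by computing the derivable sequents among the $4^{|\Omega(Z)|}$ sequents over $\Omega(Z)$. ∎

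With a seventh agent $g$, the global modality is unnecessary for this lower bound. Since $g\in G_e$ for every edge $e$, the conjunct $\mathsf A\psi$ of $\varphi_P$ can be replaced by $\psi\wedge D_g\psi$.

## 6 Craig Interpolation Theorem

Say that $\Lambda$ has *agent interpolation* if, whenever $\varphi\to\psi$ is $\Lambda$-valid, there is $\chi$ such that $\varphi\to\chi$ and $\chi\to\psi$ are $\Lambda$-valid and every variable and agent of $\chi$ occurs in both $\varphi$ and $\psi$. This is the property considered in [9], now for the language with comparisons.

**Theorem 19.** *K, KD, KT, KB5 and S5 have agent interpolation. If $|\mathsf{Ag}|\ge4$, no other logic of the modal cube has it.*

*Proof.* *Positive part.* We use Maehara's method [8]. Let $X_1,X_2$ be the sets of agents of $\varphi,\psi$, and put $X_0=X_1\cap X_2$. Let $L_1,L_2$ be the languages over the variables and agents of $\varphi,\psi$, respectively.

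By Theorem 13, the sequent $\varphi\Rightarrow\psi$ has a derivation within $L_1\cup L_2$. We prove the following by induction on this derivation. If one of its sequents is the union of $Z_1=(\Gamma_1\Rightarrow\Delta_1)$ over $L_1$ and $Z_2=(\Gamma_2\Rightarrow\Delta_2)$ over $L_2$, then some formula of $L_1\cap L_2$ is true at all states refuting $Z_1$ and false at all states refuting $Z_2$.

The rules of $\mathbf{LK}_0$ are treated as usual, with a cut formula assigned to a part whose language contains it. Exchanging the parts negates the interpolant, so we may assume that the principal formula or demanded atom lies in $Z_2$. Write $\iota$ for the interpolant of the premise. For $(\mathsf A{\Rightarrow})$, and for $(D{\Rightarrow})$ in KT and S5, keep $\iota$. For $({\Rightarrow}\mathsf A)$, use $\mathsf A\iota$.

For the two remaining rules we use an immediate observation.

> (†) If $S_i$ is $\Gamma_i$-closed for $i=1,2$, with $S_2\cap X_1\subseteq S_1$ and $S_1\cap X_2\subseteq S_2$, then $(S_1\cup S_2)\cap X_i\subseteq S_i$, and $S_1\cup S_2$ is $(\Gamma_1\cup\Gamma_2)$-closed.

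Consider $(D)$ for a demand with index $G$. We have $G\cap X_1\subseteq X_2$. If the demand is an agent, this can be arranged by exchanging the parts. Let $\kappa$ be the conjunction of the comparisons
$$J\preceq(\mathrm{cl}_{\Gamma_1}(J)\cap X_0)\qquad(\emptyset\ne J\subseteq X_0).$$
It is true wherever $Z_1$ is refuted. Let $S_2$ be the closure of $G$ under $\Gamma_2$ and these comparisons. Put $K=S_2\cap X_1$, a possibly empty subset of $X_0$, and $S_1=\mathrm{cl}_{\Gamma_1}(K)$. Then (†) applies, and gives
$$\mathrm{cl}_{\Gamma_1\cup\Gamma_2}(G)\cap X_i\subseteq S_i\qquad(i=1,2).$$

If there is no premise, the demand is $G\preceq H$ with $H\subseteq S_2$, and $\kappa$ is an interpolant. Otherwise, split the premise according to the origins of its formulas. We claim that $\kappa\wedge D_K\iota$ is an interpolant, reading $D_\emptyset$ as $\mathsf A$ and $R_\emptyset$ as the universal relation.

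If $x$ refutes $Z_1$, then $R_K(x)\subseteq R_{S_1}(x)$. As in Proposition 7, every member of this set refutes the first part of the premise, so $x\models D_K\iota$. If $x$ satisfies $\kappa$ and refutes $Z_2$, a witness of the demand lies in $R_{S_2}(x)\subseteq R_K(x)$ and refutes the second part. So $x\not\models D_K\iota$.

Finally, consider $(D{\Rightarrow})$ for KB5. For $Y\subseteq\mathsf{Ag}$, the formula $\varepsilon(Y)=\bigwedge_{a\in Y}\neg D_a\bot$ says that the current state is $a$-reflexive for all $a\in Y$. Let $U_i$ be the union of the indices of the atoms in $\Delta_i$, and put
$$\kappa'=\bigwedge_{Y\subseteq X_0}\Big(\varepsilon(Y)\to\varepsilon\big(\mathrm{cl}_{\Gamma_1}(U_1\cup Y)\cap X_0\big)\Big).$$
This is true wherever $Z_1$ is refuted. Suppose that $x$ satisfies $\kappa'$ and refutes $Z_2$. Then (†) applies to
$$S_2=\{a\in X_2\mid xR_ax\},\qquad S_1=\mathrm{cl}_{\Gamma_1}(U_1\cup(S_2\cap X_1)).$$
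Since $U_i\subseteq S_i$, the index of the principal formula is contained in $S_2$. So $x$ refutes the second part of the premise, and $\kappa'\wedge\iota$ is an interpolant.

*Negative part.* In each case we give a valid implication $\varphi\to\psi$ and a model $M$ on a set $W$ with $M,x\models\varphi$. We also give a model $M'$ on $W\times\{0,1\}$ in which $\psi$ fails at $(x,0)$. The variable $q$ is true exactly on $W\times\{0\}$, and other variables are interpreted through the projection to $W$.

For groups $G$ of common agents, the projection will map $R'_G(w,i)$ onto $R_G(w)$, and it will preserve the truth values of comparisons between such groups. By induction it then preserves all formulas in the common vocabulary, so there is no interpolant.

(a) For $\mathcal C_2$, take $\varphi=\bigwedge\Phi$ and $\psi=D_aD_hq\to D_bq$. The implication is valid by Example 2. Let $M$ be based on $F$. Let $M'$ consist of two copies of $F$, except that the $b$-successor of $(x,i)$ is $(v,1-i)$. Both are KD45-models with the required properties.

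In the other two cases the common agents are $a,b$, and $a\preceq b$ is false everywhere in $M$. Define $M'$ by
$$(w,i)R'_a(w',j)\iff wR_aw',\qquad (w,i)R'_b(w',j)\iff wR_bw'\text{ and }i=j.$$
This construction preserves reflexivity, symmetry and transitivity. It preserves the truth value of $b\preceq a$ and leaves $a\preceq b$ false. Every other comparison over $a,b$ is valid or equivalent to one of these two.

(b) For KB, KDB and KTB, take
$$\varphi=(a\preceq c)\wedge D_a(p\to(c\preceq b)),\qquad\psi=D_bq\to D_a(p\to q).$$
Suppose $x\models\varphi$, $xR_ay$ and $y\models p$ in a symmetric model. Then successively $xR_cy$, $yR_cx$, $yR_bx$ and $xR_by$. So the implication is valid.

For $M$, take $W=\{x,y,z\}$ with $p$ true only at $y$. Let $R_a=W^2$, let $R_b$ be the equivalence with classes $\{x,y\}$ and $\{z\}$, and let $R_c=W^2\setminus\{(y,z),(z,y)\}$. This is a KTB-model satisfying $\varphi$ at $x$. In $M'$, the state $(y,1)$ witnesses the failure of $\psi$ at $(x,0)$.

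(c) For $\mathcal C_3$, take
$$\varphi=(c\preceq b)\wedge\neg D_c\neg(a\preceq c),\qquad\psi=D_bq\to\neg D_b\neg D_aq.$$
If $x\models\varphi$ in a transitive model, then some $y\in R_c(x)$ satisfies $R_a(y)\subseteq R_c(y)\subseteq R_c(x)\subseteq R_b(x)$. So the implication is valid.

For $M$, take $W=\{x,y,z,z'\}$. Let $R_a$ be the equivalence with classes $\{x,z'\}$ and $\{y,z\}$, and $R_c$ the equivalence with classes $\{x,y,z\}$ and $\{z'\}$. Put $R_b(x)=\{x,y,z\}$, and $R_b(w)=\{w\}$ for $w\ne x$. This is an S4-model satisfying $\varphi$ at $x$. In $M'$, the formula $D_aq$ is false everywhere and $D_bq$ is true at $(x,0)$, so $\psi$ fails there. ∎

## 7 Conclusion

With at least six agents, exactly eight logics of the modal cube have a shallow calculus for distributed and comparative knowledge with the subformula property. Exactly twelve have a polynomial-time checkable calculus with an elementary-time computable extension of that property, and exactly five have agent interpolation.

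Three questions remain. First, Theorem 18 is only a lower bound, and we do not know whether the logics over K4, KD4 and S4 are decidable. Second, the positive results hold for every finite set of agents, but the thresholds of four and six agents in the negative results may not be optimal. Third, our proof of Theorem 13 is semantic, so the question in [9] about a syntactic transformation of cuts also arises for the present calculi.
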